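# Strong Cyclic Planning with Waiting for Hyperproperty Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong cyclic plan does not have to reach its goal; it only has to keep the goal reachable. Beutner and Finkbeiner use such plans in a sound but incomplete encoding of HyperLTL verification on finite systems. We ask what strong cyclic plans prove if the agents may postpone their moves, with pending moves kept in unbounded queues. For temporal safety formulas with any quantifier prefix, we show that a plan exists exactly when the formula holds. For temporal reachability formulas, a plan exists exactly when the formula holds with each universal quantifier weakened to "for comeager many paths". Both results rest on a construction that gives every true HyperLTL formula witness paths that are computed online. Against uniformly random universal moves, these witnesses are correct with probability one and have bounded expected delay. For a fixed formula with prefix $(\forall^*\exists^*)^m$, the expected delay is at most $(2m-1)$-fold exponential in the size of the system. This height is optimal for every $m$.

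## 1 Introduction

Hyperproperties relate several executions of a system. The logic HyperLTL expresses them by quantifying over paths (Clarkson et al. 2014), so proving a formula means supplying a witness for each existentially quantified path. In this paper, we study how long one has to watch the universally quantified paths before committing to such witnesses.

**HyperLTL Verification as Planning.** Beutner and Finkbeiner (2024) turn a finite system and a formula into a multi-agent planning problem. Agents build the existential paths, and non-determinism builds the universal ones. A *strong* plan proves a reachability formula, and a *strong cyclic* plan proves a safety formula.

The encoding is incomplete, because a witness may depend on the future of a universal path. No finite lookahead removes this problem: some true formulas have no computable Skolem functions (Winter and Zimmermann 2024). The established remedy is to give the agents prophecies about the infinite future.

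**Plans That Wait.** In this encoding, strong cyclicity only serves to express safety by a reachability goal. Yet it has another useful feature: it tolerates executions that never make progress, as long as progress remains possible. We therefore ask: *what does a strong cyclic plan prove if the agents are allowed to wait, and how long must they wait?*

**Contributions.** We add queues to the encoding, which makes it infinite-state, and answer both questions.

1. For safety formulas, strong cyclic plans are sound and complete for the ordinary semantics. This holds for every quantifier prefix and needs no prophecies.
2. For reachability formulas, they characterize a fair semantics, in which each universal quantifier may ignore a meager set of paths.
3. Every true formula, whatever its LTL body, has a policy that succeeds with probability one against uniformly random universal moves. Fix a formula with prefix $(\forall^*\exists^*)^m$. From every history, the agents can catch up within a number of steps that is $(2m-2)$-fold exponential in the system. Their expected delay is at most $(2m-1)$-fold exponential. For $\forall^*\exists^*$ formulas, these bounds are polynomial and singly exponential.
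4. For every $m$, both heights are attained by a fixed invariant with prefix $(\forall\exists)^m$.

These results concern the existence and behavior of plans. They do not lower the complexity of model checking.

## 2 High-Level Overview

**Waiting.** Take a system that, after its initial location, generates all traces over $\{a,b\}$. Consider the safety formula

$$\forall\pi.\,\exists\pi'.\ \mathsf X\,\mathsf G\Big(\big(a_\pi\to(b_{\pi'}\leftrightarrow b_\pi)\big)\land\big(\neg a_\pi\to(b_{\pi'}\leftrightarrow \mathsf X\, b_{\pi'})\big)\Big).$$

It asks $\pi'$ to display the value that $b$ will have on $\pi$ when $a$ next holds. The formula is true, but no fixed lookahead suffices to construct $\pi'$. A waiting agent does nothing until it sees $a$, and then supplies all outstanding moves. If $a$ stops occurring, the agent stalls forever. Its policy is still strong cyclic, since $a$ can always occur again.

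**Why Stalling Is Sound.** The policy yields witnesses only for a dense set of paths $\pi$. For a safety body, however, the set of paths that have a witness is closed. Hence every path has one.

**Markers.** In the example, the letter $a$ tells the agent that it may commit. In general, we construct a finite *marker* with the same effect. After seeing it, the agent can fix its path up to a point inside the marker and still answer every continuation. The marker is polynomially long in the size of the underlying *non-deterministic* automata. Avoiding determinization at this point is what gives the optimal height.

**Several Agents.** The marker of an inner agent mentions paths that outer agents control, so it need not appear by chance. Moreover, the outer agents cannot observe what the inner agents need. We therefore make each outer agent end every commitment with a fixed path, which contains its share of the markers that inner agents may be waiting for.

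## 3 Related Work

**Planning and Games for HyperLTL.** We build on the encoding of Beutner and Finkbeiner (2024), which uses QDec-POMDPs (Brafman, Shani, and Zilberstein 2013) and the plan notions of Cimatti et al. (2003). Game-based verification (Coenen et al. 2019; Beutner and Finkbeiner 2025) becomes complete with $\omega$-regular prophecies. This was shown for $\forall^*\exists^*$ by Beutner and Finkbeiner (2022), and for all prefixes by Winter and Zimmermann (2025). Their games are finite and cover all LTL bodies, but their strategies consult the infinite future. Our policies only read the past.

**Lookahead.** In $\omega$-regular delay games, unbounded lookahead is no stronger than bounded lookahead (Holtmann, Kaiser, and Thomas 2012), and exponential lookahead can be necessary (Klein and Zimmermann 2016). Filiot and Winter (2021) use unbounded delay for specifications with a partial domain. Closest to our work, Winter and Zimmermann (2024) decide whether a true HyperLTL formula has computable Skolem functions. We show that the witnesses can always be computed with probability one, and we determine the delay.

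**Fairness and Probability.** We use the topological view of fairness studied by Varacca and Völzer (2006), and the category quantifier as treated by Mio, Skrzypczak, and Michalewski (2018). The qualitative side of our results is in the spirit of the classical fact that Borel functions are continuous on a comeager set (Kechris 1995).

Several ingredients of our proofs have earlier sources. The analysis by strongly connected components follows probabilistic model checking (Courcoubetis and Yannakakis 1995). Lemma 4 adapts the greedy construction of *cuts* by Baier et al. (2023, Section 5.3) from unambiguous to arbitrary automata. Waiting for markers is familiar from finitary coding (Keane and Smorodinsky 1977). The lower bound uses the nested counters of Stockmeyer (1974) and Sistla, Vardi, and Wolper (1987).

## 4 Preliminaries

Positions start at $0$, and $w[a,b)$ is the factor of $w$ at positions $a,\dots,b-1$. We set $\exp_0(k)=k$ and $\exp_{i+1}(k)=2^{\exp_i(k)}$.

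### 4.1 Non-Deterministic Planning

In a QDec-POMDP, each agent picks an action based on its own past observations. The joint action determines a set of possible successor states. A joint policy is a *strong cyclic plan* if every finite execution compatible with it visits a goal state or has a compatible extension that does. We allow countably many states and actions.

### 4.2 Transition Systems and HyperLTL

A transition system $\mathcal T=(L,l_{\mathit{init}},\mathbb D,\kappa,\ell)$ has finite sets $L$ of locations and $\mathbb D$ of directions, an initial location, a transition function $\kappa:L\times\mathbb D\to L$, and a labeling $\ell:L\to2^{\mathit{AP}}$. Its size is $|\mathcal T|=|L||\mathbb D|$, which we assume to be at least $2$. Its paths are generated by the sequences in $\mathbb D^\omega$, so we let quantifiers range over these sequences.

We group the $n$ path variables of a HyperLTL formula into blocks and write

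$$\varphi=\forall x_1\exists y_1\cdots\forall x_m\exists y_m.\ \psi\qquad(m\ge1),$$

where $\psi$ is an LTL formula over propositions indexed by path variables. Here $x_j\in X_j^\omega$ and $y_j\in Y_j^\omega$. A letter of $X_j$ or $Y_j$ gives one direction to each variable of the block. An empty block has a one-letter alphabet, so every prefix has this form. We put

$$X=X_1\times\dots\times X_m,\qquad Z_j=X_1\times Y_1\times\dots\times X_j\times Y_j,$$

where $Z_0$ has one letter. Let $S_m\subseteq Z_m^\omega$ consist of the tuples whose paths satisfy $\psi$, and let

$$S_{j-1}=\{z\mid \forall x_j\,\exists y_j.\ (z,x_j,y_j)\in S_j\}.$$

Then $\mathcal T\models\varphi$ iff $S_0\neq\emptyset$.

Suppose $\psi$ is recognized by a deterministic automaton with a set $F$ of marked states, which we may assume is never left. We call $\varphi$ a *temporal reachability formula* if the automaton accepts by visiting $F$. We call it a *temporal safety formula* if the automaton accepts by avoiding $F$.

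### 4.3 Fair Satisfaction

A set of infinite words is *comeager* if it contains a countable intersection of dense open sets. Define $R_m=S_m$ and

$$R_{j-1}=\big\{z\mid \{x_j\mid\exists y_j.\ (z,x_j,y_j)\in R_j\}\text{ is comeager}\big\}.$$

We write $\mathcal T\models_{\mathit{fair}}\varphi$ if $R_0\ne\emptyset$. For example, the system from Section 2 satisfies $\forall\pi.\,\mathsf F a_\pi$ fairly, but not in the ordinary sense.

We use the following known facts, for finite alphabets $U$ and $V$.

- **Baire.** Comeager sets are dense and closed under countable intersections (Kechris 1995, Section 8).
- **Kuratowski–Ulam.** If $A\subseteq U^\omega\times V^\omega$ is comeager, then the section $A_u=\{v\mid(u,v)\in A\}$ is comeager for comeager many $u$ (Kechris 1995, Theorem 8.41).
- **Regularity.** If $A\subseteq(U\times V)^\omega$ is $\omega$-regular, then $\{u\mid A_u\text{ is comeager}\}$ is effectively $\omega$-regular (Mio, Skrzypczak, and Michalewski 2018, Proposition 4.3). Thus all $R_j$, like all $S_j$, are $\omega$-regular.
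- **Complementation.** A non-deterministic Büchi automaton (NBA) with $k$ states has a complement NBA with $2^{O(k\log k)}$ states (Safra 1988).

## 5 Verification via Planning with Waiting

### 5.1 The Encoding

**Definition 1.** Let $\varphi$ be a temporal reachability or safety formula. A state of the *waiting instance* consists of:

- locations $l_1,\dots,l_n$ and an automaton state $q$;
- one FIFO queue for each of the $2m$ blocks;
- the most recently chosen letter of $X$, if any.

Initially, the locations and $q$ are initial, and the queues are empty. The agents are $1,\dots,m$. An action of agent $j$ is a finite, possibly empty, word over $Y_j$. A transition has three parts.

1. The word chosen by agent $j$ is appended to the queue of $y_j$.
2. A letter $(a_1,\dots,a_m)\in X$ is chosen non-deterministically, and $a_j$ is appended to the queue of $x_j$. Agent $j$ observes $(a_1,\dots,a_j)$.
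3. While all queues are non-empty, we *execute a step*. The automaton reads the labels of the current locations. We then remove the head of each queue and move the locations in these directions.

In $\mathcal W^{\mathit{reach}}_{\mathcal T,\varphi}$, the goal states are those with $q\in F$.

In $\mathcal W^{\mathit{safe}}_{\mathcal T,\varphi}$, outcomes with $q\in F$ are replaced by a sink $s_{\mathit{lose}}$. If a remaining outcome executes at least one step, the transition has a sink $s_{\mathit{win}}$ as an additional outcome. This sink is the only goal.

In both instances, the agents cannot reach the goal merely by waiting. The policies of Beutner and Finkbeiner (2024) correspond to policies in which every action has length one.

**Policies and Delay.** A *history* is a word $u\in X^*$. We describe a joint policy by functions $f_j$, where $f_j(u)\in Y_j^*$ is the concatenation of the actions that agent $j$ chooses on the prefixes of $u$, including $u$ itself. This word depends only on the first $j$ components of $u$. For $x\in X^\omega$, let $f_j(x)$ be the finite or infinite limit.

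- The policy *wins* $x$ if all $f_j(x)$ are infinite and $(x_1,f_1(x),\dots,x_m,f_m(x))\in S_m$.
- It is *almost surely winning* if it wins with probability one. Probabilities always refer to independent, uniformly distributed letters of $X$.
- The *delay* of position $t$ on $x$ is the least $d$ such that $|f_j(x[0,t+d))|>t$ for all $j$, or $\infty$ if there is none.
- The policy *can catch up within $M$ steps* if every history $u$ has an extension $u'$ by $M$ letters such that $|f_j(u')|>|u|$ for all $j$.

### 5.2 Temporal Reachability

**Theorem 1.** *For a temporal reachability formula $\varphi$, the following are equivalent:*

1. $\mathcal T\models_{\mathit{fair}}\varphi$;
2. *$\mathcal W^{\mathit{reach}}_{\mathcal T,\varphi}$ admits a strong cyclic plan;*
3. *some policy is almost surely winning.*

In particular, a strong cyclic plan for the original reachability instance, without waiting, proves fair satisfaction.

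### 5.3 Temporal Safety

**Theorem 2.** *For a temporal safety formula $\varphi$, the following are equivalent:*

1. $\mathcal T\models\varphi$;
2. *$\mathcal W^{\mathit{safe}}_{\mathcal T,\varphi}$ admits a strong cyclic plan;*
3. *some policy is almost surely winning.*

*Proof Sketch for Theorems 1 and 2.* A strong cyclic plan gives Skolem functions that work on a comeager set, which implies fair satisfaction. For safety formulas, fair and ordinary satisfaction coincide. The converse uses Theorem 3 below. Appendix A gives the full proof.

### 5.4 Policies for Full HyperLTL

Winning and delay are defined for every LTL body, and our construction covers all of them.

**Theorem 3.** *Assume $\mathcal T\models_{\mathit{fair}}\varphi$, and let $\mathcal B_1,\dots,\mathcal B_m$ be NBAs for $R_1,\dots,R_m$, each with one initial state. If $\mathcal T\models\varphi$, we may instead take NBAs for $S_1,\dots,S_m$. Let $N$ be the product of their numbers of states, and put*

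$$M=(9N)^mN^3.$$

*Then there is a computable, almost surely winning policy that can catch up within $M$ steps. Under this policy, every position has expected delay at most $M|X|^M$.*

*Proof Sketch.* Agent $j$ builds a run of $\mathcal B_j$ on top of the runs built by earlier agents. It extends this run whenever it sees a marker. We define the markers from the innermost agent outwards, losing a factor of $O(N)$ per agent. Appendix B gives the full proof.

**Corollary 1.** *Fix $\varphi$. Whenever $\mathcal T\models\varphi$, there is an almost surely winning policy that can catch up within $\exp_{2m-2}(|\mathcal T|^{O(1)})$ steps and has expected delay at most $\exp_{2m-1}(|\mathcal T|^{O(1)})$ at every position.*

*Proof.* An NBA for $\psi$ with state set $Q$ gives an NBA for $S_m$ with $|L|^n|Q|$ states. Passing from $S_j$ to $S_{j-1}$ takes two projections and two complementations. We only need $S_m,\dots,S_1$, so $N\le\exp_{2m-2}(|\mathcal T|^{O(1)})$. Now apply Theorem 3 with $|X|\le|\mathbb D|^n$. ∎

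For $\forall^*\exists^*$ formulas, no complementation is needed, and $M=9(|L|^n|Q|)^4$.

### 5.5 The Cost of Waiting

**Theorem 4.** *For every $m\ge1$, there are a formula $\varphi_m=\forall\pi_1\exists\pi_2\cdots\forall\pi_{2m-1}\exists\pi_{2m}.\,\mathsf G\,\theta$, with $\theta$ propositional, and systems $\mathcal T_k\models\varphi_m$ of size $k^{O(1)}$ for $k\ge2$, such that every strong cyclic plan for $\mathcal W^{\mathit{safe}}_{\mathcal T_k,\varphi_m}$ has the following properties.*

1. *It cannot catch up within fewer than $\exp_{2m-2}(k)$ steps.*
2. *With probability at least $1/2$, the delay of position $0$ exceeds $\exp_{2m-1}(k)$.*
3. *On some input, the delay of position $0$ is infinite.*

*Proof Sketch.* The first agent must predict the letter that follows the first correctly written counter on $\pi_1$. The remaining quantifiers check counters of length at least $\exp_{2m-2}(k)$. Appendix C gives the full proof.

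Almost surely winning policies are strong cyclic plans (Lemma 2), so both heights in Corollary 1 are optimal. By the third property, Theorem 2 needs unbounded queues.

## 6 Conclusion

Once agents may wait, strong cyclic plans capture ordinary satisfaction for safety formulas and fair satisfaction for reachability formulas. Every true HyperLTL formula on a finite system has witnesses that can be computed online with probability one. For prefix $(\forall^*\exists^*)^m$, the expected delay that such witnesses need in the worst case is a tower of exponentials of height $2m-1$.

## Appendix A: Correctness of the Encoding

**Lemma 1.** *We have $S_j\subseteq R_j$ for all $j$. For temporal safety formulas, $S_j=R_j$.*

*Proof.* The inclusion follows by downward induction on $j$. For safety formulas, we show by downward induction that $S_j=R_j$ and that this set is closed. Both hold for $j=m$.

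If $S_j$ is closed, then so is $P=\{(z,x_j)\mid\exists y_j.\,(z,x_j,y_j)\in S_j\}$, by compactness. A comeager section $P_z$ is dense and closed, so it equals $X_j^\omega$. Hence $R_{j-1}=S_{j-1}$. This set is the intersection, over all $x_j$, of the closed sets $\{z\mid(z,x_j)\in P\}$. ∎

In the next two lemmas, $\varphi$ is a temporal reachability or safety formula, and plans refer to the corresponding waiting instance.

**Lemma 2.** *Every almost surely winning policy is a strong cyclic plan.*

*Proof.* Every history has positive probability, so it extends to some $x$ that the policy wins. Along $x$, infinitely many steps are executed, and the automaton accepts.

For reachability, the execution therefore visits a goal. For safety, it never visits $F$, so the history does not lead to $s_{\mathit{lose}}$. Moreover, some later transition along $x$ executes a step and thus has $s_{\mathit{win}}$ as an outcome. ∎

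Given a policy, let $s_j(x_1,\dots,x_j)$ be $f_j(x)$, padded to an infinite word with a fixed letter if it is finite.

**Lemma 3.** *For a strong cyclic plan, $(x_1,s_1(x_1))\in R_1$ for comeager many $x_1$. In particular, $\mathcal T\models_{\mathit{fair}}\varphi$.*

*Proof.* Let $A_m$ be the set of $x$ for which $(x_1,s_1,\dots,x_m,s_m)\in S_m$. We first show that $A_m$ is comeager. Note that the executed directions always form a prefix of this tuple.

For reachability, the inputs on which a goal is reached form an open set. This set is dense by strong cyclicity, and it is contained in $A_m$.

For safety, no history leads to $s_{\mathit{lose}}$. Since $s_{\mathit{win}}$ stays reachable, every history has an extension that executes a further step. For each $t$, the inputs on which at least $t$ steps are executed thus form a dense open set. On the intersection of these sets, the automaton runs forever and avoids $F$. So the intersection is contained in $A_m$.

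Now let $A_{j-1}$ consist of the tuples $(x_1,\dots,x_{j-1})$ whose section in $A_j$ is comeager. By Kuratowski–Ulam, every $A_j$ is comeager. The functions $s_1,\dots,s_{j-1}$ do not depend on $x_j$. Downward induction therefore shows that $(x_1,\dots,x_j)\in A_j$ implies $(x_1,s_1,\dots,x_j,s_j)\in R_j$. The case $j=1$ is the claim. ∎

*Proof of Theorems 1 and 2.* By Theorem 3, fair satisfaction gives an almost surely winning policy. By Lemma 2, such a policy is a strong cyclic plan. By Lemma 3, a strong cyclic plan implies fair satisfaction. For safety formulas, fair and ordinary satisfaction coincide by Lemma 1. ∎

## Appendix B: Construction of the Policy

### B.1 Markers

Graphs are finite directed multigraphs. A *component* is a strongly connected component with at least one edge.

In this subsection, $G$ is a strongly connected graph with at least one edge, $H$ is a graph with at most $N$ vertices, and $h:H\to G$ is a graph homomorphism. A *lift* of a path of $G$ is a path of $H$ that $h$ maps to it. A component $K$ of $H$ is *full* if every finite path of $G$ has a lift inside $K$.

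Fullness does not say where the lift starts. The next lemma lets us prescribe the start, at the price of a short prefix. Its greedy step is that of Baier et al. (2023); the proof below does not need unambiguity.

**Lemma 4.** *Let $q$ be a vertex of a full component $K$. There is a path $w_q$ of $G$ that starts in $h(q)$, has length at most $(N-1)(N^2-1)$, and has the following property: every finite path of $G$ that begins with $w_q$ has a lift from $q$ inside $K$.*

*Proof.* For $p\in K$ and a path $u$ from $h(p)$, let $p\cdot u$ be the set of endpoints of the lifts of $u$ from $p$ inside $K$. Call $p$ a *companion* if $\{q,p\}\subseteq q\cdot u$ for some $u$. Such a path $u$ is closed at $h(q)$. It can be chosen of length at most $N^2-1$, by taking a shortest path from $(q,q)$ to $(q,p)$ in the graph of pairs of lifts.

Start with the empty path $w$ at $h(q)$. While some companion $p$ satisfies $p\cdot w\not\subseteq q\cdot w$, replace $w$ by $uw$, with $u$ as above. Since $q\cdot uw\supseteq q\cdot w\cup p\cdot w$, the set $q\cdot w$ grows strictly. After at most $N-1$ rounds, we thus have $p\cdot w\subseteq q\cdot w$ for all companions $p$. We set $w_q=w$.

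Suppose that $q\cdot w\nu=\emptyset$ for some continuation $\nu$. Then $p\cdot w\nu=\emptyset$ for every companion $p$. We claim that for every $p\in K$, every path $u$ from $h(p)$ has an extension $u'$ with $p\cdot u'=\emptyset$.

If $p\cdot u=\emptyset$, there is nothing to show. Otherwise, since $K$ is strongly connected, we can extend $u$ to $u_1$ with $q\in p\cdot u_1$, and choose $u_0$ with $p\in q\cdot u_0$. Then

$$q\in p\cdot u_1\subseteq q\cdot u_0u_1 .$$

So all vertices in $p\cdot u_1$ are companions, and $u'=u_1w\nu$ proves the claim.

Start from the empty path at $h(q)$ and apply the claim, in turn, to each vertex of $K$ over $h(q)$. The resulting path has no lift inside $K$, which contradicts fullness. ∎

Now let $\mathcal K$ be a set of full components. For each $K\in\mathcal K$, let $c_K$ be a non-empty path inside $K$ of length at most $\lambda$. A vertex of $H$ is *alive* if it can reach a member of $\mathcal K$.

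A *commitment* for a path $\mu$ of $G$ is a lift $\gamma$ of a prefix $\mu'$ of $\mu=\mu'\mu''$ such that, for some $K\in\mathcal K$:

- $\gamma$ ends with $c_K$; and
- every finite path of $G$ that begins with $\mu''$ has a lift inside $K$ from the endpoint of $\gamma$.

A commitment for $\mu$ is also a commitment for every extension of $\mu$.

**Lemma 5.** *There is a non-empty path $\mu$ of $G$, the marker, of length at most $2N(\lambda+N^3)$, such that for every vertex $v$ of $H$:*

*(a) if $\mu$ has a lift from $v$ with an alive endpoint, then it has a commitment from $v$;*

*(b) if $\mu$ has a lift from $v$ inside some $K\in\mathcal K$, then it has a commitment from $v$ inside $K$.*

*Proof.* Start with a path $\mu$ consisting of one edge, and let $g$ be its first vertex. Only vertices $v$ over $g$ matter. Each of them gives one task for (a) and at most one for (b), so there are at most $2N$ tasks. We handle them one after another.

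If the current $\mu$ has no lift of the kind assumed in the task, we leave $\mu$ unchanged. Otherwise, we extend such a lift by at most $N-1$ edges to the start of some $c_K$, and then by $c_K$. For a task of type (b), we do this inside the given component. Let $\gamma$ be the resulting path and $q$ its endpoint. We replace $\mu$ by its extension $h(\gamma)w_q$. By Lemma 4, $\gamma$ is a commitment for the new $\mu$.

Each task adds at most $(N-1)+\lambda+(N-1)(N^2-1)\le\lambda+N^3-1$ edges, which gives the length bound.

Suppose the final $\mu$ has a lift as in (a) or (b). Then each prefix of $\mu$ has a lift of the same kind, since a vertex that can reach an alive vertex is alive. So the corresponding task produced a commitment, and later extensions preserved it. ∎

### B.2 Components of the Product

We now assume the hypotheses of Theorem 3. Let $\mathcal B_0$ be the one-state automaton that accepts the only word in $Z_0^\omega$. For either choice of automata, $\mathcal B_m$ accepts $S_m$, and the following holds for $1\le j\le m$:

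> $(*)$ If $\mathcal B_{j-1}$ accepts $z$, then for comeager many $x_j$ there is a $y_j$ such that $\mathcal B_j$ accepts $(z,x_j,y_j)$.

We define graphs $H_j$ whose edges are labeled by $Z_j$. The graph $H_0$ has one vertex, which is initial and accepting, and one loop.

The vertices of $H_j$ are the pairs $(v,q)$ of a vertex of $H_{j-1}$ and a state of $\mathcal B_j$. For each edge $e:v\to v'$ of $H_{j-1}$ with label $z$, and each transition $q\to q'$ of $\mathcal B_j$ on a letter $(z,a,b)$, there is an edge $(v,q)\to(v',q')$ with label $(z,a,b)$. We say that this edge *lifts* $(e,a)$. A vertex $(v,q)$ is initial if $v$ and $q$ are, and accepting if $q$ is. Every $H_j$ has at most $N$ vertices.

We define *good* components by induction. The graph $H_0$ is good. For a good component $J$ of $H_{j-1}$:

- $G_J$ has the vertices of $J$, and an edge $(e,a)$ for each edge $e$ of $J$ and each $a\in X_j$;
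- $H_J$ is the subgraph of $H_j$ induced by the vertices over $J$, with its natural homomorphism to $G_J$;
- $\mathcal K_J$ is the set of full components of $H_J$ that contain an accepting vertex.

The members of the sets $\mathcal K_J$ are components of $H_j$, and these are the good ones. In $H_J$, "alive" refers to $\mathcal K_J$.

**Lemma 6.** *Let $\sigma$ be a finite path in $H_{j-1}$ from the initial vertex into a good component $J$, and let $u\in X_j^{|\sigma|}$. Then $(\sigma,u)$ has a lift from the initial vertex of $H_j$ to an alive vertex of $H_J$.*

*Proof.* Extend $\sigma$ inside $J$ to an infinite path $\hat\sigma$ in which every finite path of $J$ occurs infinitely often. Since $J$ contains an accepting vertex, $\mathcal B_{j-1}$ accepts the label $z$ of $\hat\sigma$.

For each finite path $\nu$ of $G_J$ and each $t$, consider the set of $x_j$ such that $\nu$ occurs in $(\hat\sigma,x_j)$ after position $t$. It is open and dense. By Baire's theorem and $(*)$, some $x_j$ extends $u$, lies in all these sets, and has a $y_j$ such that $\mathcal B_j$ accepts $(z,x_j,y_j)$.

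An accepting run gives a lift of $(\hat\sigma,x_j)$ from the initial vertex. From position $|\sigma|$ on, this lift lies in $H_J$, and it eventually stays in one component $K$. The component $K$ contains an accepting vertex. It is full, because every finite path of $G_J$ occurs arbitrarily late. Thus $K\in\mathcal K_J$, and the vertex at position $|\sigma|$ is alive. ∎

**Choosing the Markers.** We proceed from level $m$ downwards. For a good component $K$ of $H_m$, let $c_K$ be a single edge of $K$ that leaves an accepting vertex.

For a good component $J$ of $H_{j-1}$, let $\mu_J$ be the marker that Lemma 5 gives for $H_J\to G_J$, the set $\mathcal K_J$, and the paths $c_K$ already chosen. Let $\bar\mu_J$ be its projection to $J$. We set

$$c_J=\bar\mu_J\,\tau\,\bar\mu_J,$$

where $\tau$ is a connecting path in $J$ with fewer than $N$ edges.

If $\lambda_j$ bounds the lengths of the paths $c_K$ at level $j$, then $|c_J|\le4N(\lambda_j+N^3)+N\le 4N\lambda_j+5N^4$. By induction, we may take $\lambda_j=(9N)^{m-j}N^3$. In particular, $|c_{H_0}|\le M$.

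### B.3 The Policy

Agent $j$ maintains a path in $H_j$ from the initial vertex, and $f_j$ is the sequence of $Y_j$-labels on this path. When it first extends the path, the agent fixes a good component and an *entry position*. From that position on, its path stays in that component.

We add a fictitious agent $0$. Its path always has the length of the history, its component is $H_0$, and its entry position is $0$.

Agent $j$ simulates all earlier agents, which it can do because it observes everything they observe. It waits until agent $j-1$ has fixed a component $J$. Let $\rho$ be the current path of agent $j-1$, paired with the prefix of $x_j$ of the same length. From the entry position of agent $j-1$ on, $\rho$ is a path of $G_J$.

In this part of $\rho$, agent $j$ *selects* occurrences of $\mu_J$ from left to right. It always takes the earliest occurrence that starts at or after the end of the previously selected one. When it selects an occurrence $\rho[a,b)$, it acts as follows.

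- **First occurrence.** Lemma 6 gives a lift of $\rho[0,b)$ from the initial vertex with an alive endpoint. Let $v$ be its vertex at position $a$. Lemma 5(a) gives a commitment $\gamma$ from $v$, which ends with some $c_K$. The agent takes the first $a$ edges of the lift, followed by $\gamma$. Its component is $K$, and its entry position is the start of this copy of $c_K$.
- **Later occurrences.** The agent's path ends at some position $p\le a$, and $\rho[p,b)$ begins with the unused suffix of the previously selected marker. By the definition of a commitment, $\rho[p,b)$ has a lift inside $K$ from the agent's current vertex. The agent follows this lift up to position $a$. It then appends the commitment inside $K$ that Lemma 5(b) provides.

All choices are resolved by a fixed order, so the policy is computable. Since $\rho$ only grows, earlier selections never change. At all times, the path of agent $j$ lifts a prefix of $\rho$.

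**Lemma 7.** *Every history of length $t$ has an extension by $M$ letters after which the following holds for all $j$. Agent $j$ has a component $K$, and its path contains a copy of $c_K$ that starts neither before $t$ nor before its entry position.*

*Proof.* We choose the letters of $x_1,\dots,x_m$ at positions $[t,t+M)$, one block at a time. The choice for $x_j$ does not affect the agents before $j$. The claim holds for agent $0$, because $|c_{H_0}|\le M$.

Suppose it holds for agent $j-1$, with component $J$. Its copy of $c_J$ lies within $[t,t+M)$ and contains two disjoint copies of $\bar\mu_J$. Choose $x_j$ so that both become occurrences of $\mu_J$ in $\rho$. The second one starts at a position of at least $t+|\mu_J|$.

Any selected occurrence that starts before $t$ ends before this position. If all selected occurrences started before $t$, the second copy would therefore still be eligible for selection. So agent $j$ selects some occurrence that starts at or after $t$. The commitment for this occurrence ends with the required copy of $c_K$. ∎

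*Proof of Theorem 3.* The paths $c_K$ are non-empty, so by Lemma 7 the policy can catch up within $M$ steps.

Fix $t$ and apply Lemma 7 at the times $t,t+M,t+2M,\dots$. Each time, conditioned on the history, the extension from the lemma occurs with probability $|X|^{-M}$. The delay of position $t$ thus exceeds $rM$ with probability at most $(1-|X|^{-M})^r$. Its expectation is at most $M|X|^M$.

The same argument shows that, with probability one, the path of agent $m$ contains copies of $c_K$ beyond every position. In that case, all agents produce infinite words, and the path of agent $m$ visits accepting vertices infinitely often. Its label is $(x_1,f_1(x),\dots,x_m,f_m(x))$. Hence $\mathcal B_m$ accepts this tuple, and the policy wins $x$. ∎

## Appendix C: The Lower Bound

Fix $m$ and put $r=2m-2$.

**Quantified Automata.** We consider families, indexed by $k$, of relations between finite words of equal length. A family is in $\Sigma_i$ if it is defined by $i$ alternating quantifier blocks, starting with $\exists$, followed by a deterministic finite-word automaton with $k^{O(1)}$ states. The quantifiers range over words of the same length. The alphabets and the number of quantifiers do not depend on $k$. The complements form $\Pi_i$.

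By taking products and prenex forms, Boolean combinations of $\Sigma_i$ relations are in $\Sigma_{i+1}$, and $\Sigma_{i+1}$ is closed under $\exists$, $\land$, and $\lor$. We encode a position as a binary word with a single $1$.

**Counters.** Let $\Gamma$ be the four-letter alphabet of marked and unmarked bits. Put $k_0=k$ and $k_{i+1}=k_i2^{k_i}$.

The word $C_0$ consists of $k$ unmarked zeros. The word $C_{i+1}$ lists the numbers $0,1,\dots,2^{k_i}-1$ in blocks of $k_i$ bits. Each block starts with its least significant bit, and exactly this bit is marked. Thus $|C_i|=k_i\ge\exp_i(k)$.

**Lemma 8.** *The relation $\mathit{Cnt}_i(w,p,p')$, which states that $w[p,p')=C_i$, is a Boolean combination of $\Sigma_i$ relations.*

*Proof.* For $i=0$, an automaton with $O(k)$ states suffices. Assume the claim for $i$. Then

$$\mathit{Dist}_i(s,s'):=\exists w'.\ \mathit{Cnt}_i(w',s,s')$$

is in $\Sigma_{i+1}$ and states that $s'-s=k_i$. Consider the following conditions.

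1. The word $w[p,p')$ starts with a mark. When we cut it into blocks before each mark, the first block consists of zeros, and the last block is the only one that consists of ones.
2. $\mathit{Dist}_i(s,p')$ holds for the start $s$ of the last block.
3. For all $p\le s<s'\le p'$ with $\mathit{Dist}_i(s,s')$:
   - if a block starts at $s$, then it occupies exactly $[s,s')$;
   - if $s'<p'$, then the bits at $s$ and $s'$ differ iff all bits before $s$ in its block are $1$.

Conditions 2 and 3 force all blocks to have length $k_i$, and each block to be the successor of the previous one. Together with condition 1, they therefore define $\mathit{Cnt}_{i+1}$. The three conditions are in $\Sigma_0$, $\Sigma_{i+1}$, and $\Pi_{i+1}$, respectively. ∎

**The Specification.** Cut a word over $\Gamma\cup\{\#\}$ after each $\#$, and call the pieces that end in $\#$ *segments*. A segment is *correct* if it equals $C_r\#$.

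By Lemma 8, the relation "a given flag is $1$ iff the segment is correct" is in $\Sigma_{r+1}=\Sigma_{2m-1}$. We combine the flag and the first quantifier block into one word $v_2$, and write the other blocks as $v_3,\dots,v_{2m}$. This gives an automaton $\mathcal D$ of size $k^{O(1)}$ with the following property. For every segment $v_1$, some $v_2$ satisfies

$$\forall v_3\exists v_4\cdots\exists v_{2m}.\ \mathcal D(v_1,\dots,v_{2m}),\tag{1}$$

and every such $v_2$ carries the right flag. For $m=1$, the prefix in (1) is empty.

We build a deterministic safety automaton $\mathcal A_k$ of size $k^{O(1)}$ that reads infinite words $v_1,\dots,v_{2m}$. The letters of $v_2$ carry one more bit, whose value at position $0$ is the *guess*. The automaton runs $\mathcal D$ afresh on the positions of each segment of $v_1$. It rejects in two cases:

- $\mathcal D$ rejects a segment.
- The guess is wrong. If some segment has flag $1$, the guess must be $1$ exactly when the first such segment is followed by the letter $\#$.

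The segments are determined by $v_1$ and are disjoint, so both witnesses and counterexamples can be chosen segment by segment. Hence $(v_1,v_2)$ satisfies $\forall v_3\cdots\exists v_{2m}.\,\mathcal A_k$ iff (1) holds on every segment and the guess is not wrong.

It follows that every $v_1$ has such a $v_2$. Moreover, if $v_1$ has a correct segment, then the guess of every such $v_2$ tells whether the first correct segment is followed by $\#$.

**The System and the Formula.** The directions of $\mathcal T_k$ are the letters of $\mathcal A_k$, each of which has $2m$ tracks. A location stores the last direction, if any, and the state of $\mathcal A_k$ on the directions taken so far. Its label shows the last direction, and contains a proposition $\mathit{bad}$ if $\mathcal A_k$ has rejected. We set

$$\varphi_m=\forall\pi_1\exists\pi_2\cdots\exists\pi_{2m}.\ \mathsf G\Big(\neg\mathit{bad}_{\pi_{2m}}\land\bigwedge_{i<2m}\mathit{track}_i(\pi_i)=\mathit{track}_i(\pi_{2m})\Big).$$

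This formula does not depend on $k$. Track $i$ of $\pi_i$ plays the role of $v_i$. The last path collects all tracks and runs $\mathcal A_k$ on them. Therefore $\mathcal T_k\models\varphi_m$.

*Proof of Theorem 4.* Fix a strong cyclic plan. We claim that agent $1$ outputs nothing until $C_r$ has occurred on track $1$ of $\pi_1$.

Suppose it outputs its first direction, and hence its guess, on a history without this factor. Extend track $1$ by $\#C_r\#$ and then by a letter that contradicts the guess. The new copy of $C_r\#$ is the first correct segment. So every $x_1$ that extends this history satisfies $(x_1,s_1(x_1))\notin S_1$. These $x_1$ form a non-empty open set, and $S_1=R_1$ by Lemma 1. This contradicts Lemma 3 and proves the claim.

Part 1 follows by considering the empty history, since $|C_r|=k_r\ge\exp_{2m-2}(k)$.

For part 2, note that track $1$ is uniformly distributed over five letters. The probability that $C_r$ occurs within its first $2^{k_r}$ letters is at most $2^{k_r}5^{-k_r}\le1/2$, and $2^{k_r}\ge\exp_{2m-1}(k)$.

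For part 3, take any input on which track $1$ of $\pi_1$ is $\#^\omega$. ∎
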